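\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\tot}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{The tail of the packet delay under the shortest relay queue policy with collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stable slotted random access network with Bernoulli arrivals, $N$ identical first-come first-served relays, collisions, and join the shortest relay queue routing. At every load $\rho$ the shortest queue has decay rate $\rho^N$, as it does for servers that do not interact. We ask whether the decay rate of the packet delay can likewise be computed as if all relays were always busy. For every $N\geq2$, this is so if and only if the arrival rate is at least an explicit threshold.
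For two relays we obtain the exact tail asymptotics of the delay throughout the stability region. There are up to three regimes, each with an explicit decay rate. The tail is asymptotically geometric in the outer regimes and carries a factor $t^{-3/2}$ in the middle one. At the upper threshold it is asymptotically one third of the always-busy prediction, and at the lower threshold it carries a factor $t^{-1/2}$.
For $N\geq3$ we obtain exact asymptotics above the lower threshold, which is zero if the transmission probability is at least $1-N^{-1/(N-1)}$, and an upper bound for the remaining arrival rates.
\end{abstract}

\section{Introduction}

Relays that share a collision channel slow each other down. A relay with a backlog competes for the channel, while an empty relay leaves it to the others. The time that a packet spends in a relay therefore depends on later arrivals at the other relays, even if every buffer is served in order of arrival. For traffic with deadlines, one needs the probability that this time is large.

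Saxena, Dimitriou and Kapodistria \cite{SDK} study two such relays under the join the shortest relay queue (JSRQ) policy. Their model combines shortest queue routing with coupled processors. They find that the shorter queue has decay rate $\rho^2$, as in the classical join the shortest queue (JSQ) model, and conclude that the routing dominates the coupling \cite[Section 3.1]{SDK}. They treat the delay through its mean, using Little's law.

In this work we ask whether the same conclusion holds for the tail of the delay. A packet that waits long has typically found all queues long, so it is tempting to assume that all relays compete throughout its stay. However, its own relay must also be unusually slow, and the other relays may run empty in the meantime. We show that this effect changes the decay rate below a critical load, and that it can cause a second transition at a still lower load.

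\subsection{Related work}

For JSQ with two independent exponential servers, the equilibrium distribution was obtained in \cite{King,FM,AWZ}. Exact asymptotics of the queue lengths are given in \cite{FMcD,KS} for two servers with additional dedicated traffic, and in \cite{KSM} for any number of servers. Proposition \ref{prop:pi} below is the analogue of these results for the collision channel. With independent first-come first-served (FCFS) servers, the delay is a sum of independent service times whose number is fixed on arrival, so its tail follows from that of the shortest queue. This reduction fails under processor sharing, for which the JSQ response time is studied in \cite{BH}. It also fails in the presence of collisions.

Coupled processors with dedicated arrivals go back to \cite{FI}. Their workload asymptotics for heavy-tailed input appear in \cite{BBU}. Delay exponents for the related generalised processor sharing policy, again with dedicated arrivals, appear in \cite{Pas}. For relay networks, generating functions of the queue lengths and mean delays are derived in \cite{DP,SDK}. The always-busy system that we use for comparison is a form of the dummy packet construction of \cite{RE}. To our knowledge, the delay tail has not been determined for any model that combines shortest queue routing with coupled servers.

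Our use of an exponential change of measure follows \cite{FMcD}. Corrections with exponents $-3/2$ and $-1/2$ are familiar from low-priority waiting times \cite{AW}, and from the bridge paths of \cite{FMcD2}, which run along a boundary while avoiding it. Here the avoided boundary is the set of states in which the relay of the tagged packet attracts new arrivals.

\subsection{Contribution}

\paragraph{Application oriented contribution.} For the symmetric two-relay network of \cite{SDK} with FCFS buffers, we give the decay rate of the delay at all stable parameter values. The transmission probability $a=1/2$ minimises this rate at every arrival rate. In light traffic, two relays give a lighter tail than a single relay if $a<1/3$ and a heavier one if $a>1/3$. For the mean, the crossing point reported in \cite{SDK} is $a=1/2$.

\paragraph{Fundamental contribution.} The delay is an absorption time of a Markov chain with $N+1$ unbounded coordinates. We reduce its tail to the fluctuations of a single random walk on $\ZZ$. This gives exact asymptotics for two relays in all regimes and at both thresholds. For any $N\geq2$, it gives the precise range in which the always-busy decay rate is correct, and exact asymptotics above the lower threshold. At the upper threshold, the ratio of the true tail to the always-busy tail tends to $(N-1)/(2N-1)$, whatever the transmission probability. For $N\geq3$, at or below the lower threshold, we do not determine the exact asymptotics.

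\subsection{Paper structure}

Section \ref{sec:model} describes the model and the equilibrium distribution far from the origin. Section \ref{sec:delay} states and proves the main theorem. Section \ref{sec:comp} compares two relays with one, and Section \ref{sec:con} concludes. The technical lemmas are proved in the appendices.

\section{The model}\label{sec:model}

There are $N\geq2$ relays with infinite buffers. At the start of each slot, independently of the past, a packet arrives with probability $\lambda$. It joins a shortest queue, with ties broken uniformly at random. At the end of the slot, each non-empty relay independently transmits its oldest packet with probability $a\in(0,1)$. A transmission succeeds, and the packet leaves, if and only if no other relay transmits. For $N=2$ this is the symmetric model of \cite{SDK}.

Write $\bar a=1-a$, $\bar\lambda=1-\lambda$, $m=N-1$ and $p=a\bar a^{m}$. If $i+1$ relays are non-empty, each of them succeeds with probability $a\bar a^{i}\geq p$, and these events are disjoint. We assume throughout that $0<\lambda<Np$, that is,
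\[
0<\rho:=\frac{\lambda(1-Np)}{\bar\lambda Np}<1 .
\]
Let $Q(n)$ be the vector of queue lengths before the arrival instant of slot $n$. Let $Q$ have the equilibrium distribution $\pi$, which is also the distribution seen by an arriving packet. The \emph{delay} $D\geq1$ of this packet is the number of slots from its arrival to its departure, both included.

For a vector $q$ we write $\tot q$ for the sum of its coordinates, and $\one=(1,\dots,1)$. The letters $C$ and $c$ denote positive constants that may depend on $N,a,\lambda$ and may change from line to line.

\subsection{Stability and decay rate of the queue lengths}

We use the standard exponential drift criterion, see \cite{Haj,MT}. Suppose that a function $f\geq0$ of a Markov chain has bounded increments, and drift at most $-c$ wherever $f\geq C$. Then, for small $\e>0$, the function $V=e^{\e f}$ satisfies $\EE_xV(X_1)\leq e^{-c'}V(x)+C'$. Suppose next that a function $V\geq1$ satisfies such an inequality, and that from each of its sublevel sets a given set is reached in a bounded number of steps with probability bounded from below. Then the hitting time of that set has tail at most $C''V(x)e^{-c''t}$. The constants depend only on the assumed bounds.

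\begin{proposition}\label{prop:pi}
The chain $Q(n)$ is positive recurrent. There is a measure $\hat\pi$ on $\ZZ^N$ such that $\hat\pi(0)>0$, $\hat\pi(\max q=0)<\infty$, $\hat\pi(q+\one)=\rho^N\hat\pi(q)$, and
\begin{equation}\label{eq:pi}
\sum_{q:\,\max q=n}|\pi(q)-\hat\pi(q)|\leq C\rho^{Nn}e^{-cn},\qquad n\geq0 .
\end{equation}
In particular, with $C_0=\hat\pi(\min q\geq0)\in(0,\infty)$,
\begin{equation}\label{eq:min}
\PP(\min Q\geq k)=\rho^{Nk}\big(C_0+O(e^{-ck})\big).
\end{equation}
\end{proposition}

\begin{proof}
The chain is irreducible. We compare it with the chain on $\ZZ^N$ that has the same routing and in which every relay always succeeds with probability $p$.

For $k\geq0$, let $f_k(q)$ be the Euclidean norm of $(q-k\one)^+$. In both chains the drift of $f_k^2$ is at most
\[
2+2\lambda\min_i(q_i-k)^+-2p\sum_i(q_i-k)^+\leq2-2(p-\lambda/N)f_k(q).
\]
Hence, where $f_k>0$, the drift of $f_k$ is at most $1/f_k-(p-\lambda/N)$. From $\{f_k\leq C\}$, a bounded run of departures leads to $\{f_k=0\}=\{\max q\leq k\}$. So the return time $\theta_k$ from $k\one$ to this set has an exponential tail, uniformly in $k$. The case $k=0$ gives positive recurrence.

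The set $\{\max q\leq k\}$ can be left only from $k\one$. The cycle formula for $\pi$ therefore gives
\[
\pi((k+1)\one+v)=\pi(k\one)R_k(v),\qquad\max v=0,
\]
where $R_k(v)$ is the mean number of visits to $(k+1)\one+v$ before $\theta_k$, starting from $k\one$. The corresponding quantity $R(v)$ for the chain on $\ZZ^N$ is summable in $v$ and does not depend on $k$. The two chains can be coupled to agree for $k$ slots, so $\sum_v|R_k(v)-R(v)|\leq Ce^{-ck}$.

Put $\gamma=R(0)>0$. Then $\pi(k\one)=c_1\gamma^k(1+O(e^{-ck}))$ with $c_1>0$, and hence $\gamma<1$. The measure defined by $\hat\pi(n\one+v)=c_1\gamma^{n-1}R(v)$, for $n\in\ZZ$ and $\max v=0$, has the stated properties with $\gamma$ in place of $\rho^N$.

To identify $\gamma$, let $u_n=\PP(\tot Q=n)$. We have just shown that $\gamma^{-k}u_{Nk}\to\hat\pi(\tot q=0)\in(0,\infty)$. A state with an empty queue and $\tot q\geq n$ has $\max q\geq n/m$. Balancing the flow between the totals $n$ and $n+1$ thus gives
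\[
\lambda(1-Np)u_n=\bar\lambda Np\,u_{n+1}+O(\gamma^{n/m}).
\]
Hence $u_{N(k+1)}=\rho^Nu_{Nk}+o(\gamma^k)$, and $\gamma=\rho^N$.
\end{proof}

\section{Delay analysis: exact tail asymptotics}\label{sec:delay}

\subsection{Decay rate}

Let $D^\circ$ be the delay that the packet would have if all relays remained busy during its stay. Let $S$ be binomial with parameters $t$ and $p$, independent of $Q$. The success probability of a non-empty relay is never below $p$, so \eqref{eq:min} gives
\begin{equation}\label{eq:naive}
\PP(D>t)\leq\PP(D^\circ>t)=\PP(\min Q\geq S)\sim C_0\big(1-p(1-\rho^N)\big)^t .
\end{equation}
To describe the true tail, define for $0\leq i\leq m$ and $\zeta,\omega>0$
\begin{align*}
\Phi_i(\zeta,\omega)&=(\bar\lambda+\lambda\omega)\Big(1-a\bar a^{i}\big[1-\zeta+i(1-1/\omega)\big]\Big),\\
\phi(\omega)&=\Phi_m(\rho^N\omega^m,\omega)=(\bar\lambda+\lambda\omega)\Big(1-Np+p\rho^N\omega^m+\frac{mp}{\omega}\Big).
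\end{align*}
The decay rate in \eqref{eq:naive} is $\phi(1)$. The next lemma is proved in Appendix \ref{app:thr}.

\begin{lemma}\label{lem:thr}
\begin{enumerate}
\item[(i)] There is a $w_*\in(0,1/\rho)$ such that $\phi'<0$ on $(0,w_*)$ and $\phi'>0$ on $(w_*,\infty)$.
\item[(ii)] The equation
\begin{equation}\label{eq:w0}
(1-\bar a^m)(1-\rho^N\omega^m)=m\bar a^m(1-1/\omega)
\end{equation}
has a unique root $w_0>1$. For $1\leq\omega\leq w_0$ and $i<m$ we have $\Phi_i(\rho^N\omega^m,\omega)\leq\phi(\omega)$. The inequality is strict if $\omega<w_0$, and it is an equality if $\omega=w_0$ and $i=0$.
\item[(iii)] With $\rho$ regarded as a function of $\lambda$, the equation
\begin{equation}\label{eq:l1}
\frac{\lambda}{m+\lambda}=p(1-\rho^N)
\end{equation}
has a unique root $\lambda_1\in(0,Np)$, and $w_*-1$ has the sign of $\lambda_1-\lambda$.
\item[(iv)] There is a $\lambda_2\in[0,\lambda_1)$ such that $w_*-w_0$ has the sign of $\lambda_2-\lambda$. Moreover, $\lambda_2=0$ if and only if $a\geq1-N^{-1/m}$.
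\end{enumerate}
\end{lemma}

From now on we fix
\[
w=\max\{1,\min\{w_*,w_0\}\},\qquad z=\rho^Nw^m,\qquad\eta=\phi(w).
\]
Thus $1\leq w\leq w_0$ and $zw=(\rho w)^N<1$.

\begin{theorem}\label{thm:main}
Let $N\geq2$, $0<a<1$ and $0<\lambda<Np$. Then $\PP(D>t)\leq C(1+t)\eta^t$. Moreover, the following hold as $t\to\infty$, where $A\in(0,\infty)$ depends on $N,a,\lambda$.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda_1$, then $\PP(D>t)\sim C_0\,\phi(1)^t$.
\item[(ii)] If $\lambda=\lambda_1$, then $\PP(D>t)\sim\dfrac{N-1}{2N-1}\,C_0\,\phi(1)^t$.
\item[(iii)] If $\lambda_2<\lambda<\lambda_1$, then $\PP(D>t)\sim A\,t^{-3/2}\phi(w_*)^t$.
\item[(iv)] If $N=2$ and $\lambda=\lambda_2$, then $\PP(D>t)\sim A\,t^{-1/2}\phi(w_0)^t$.
\item[(v)] If $N=2$ and $\lambda<\lambda_2$, then $\PP(D>t)\sim A\,\phi(w_0)^t$.
\end{enumerate}
\end{theorem}

The regimes can be understood as follows. For $\lambda>\lambda_1$, ordinary arrivals suffice to keep the other relays busy while the packet waits. For $\lambda_2<\lambda<\lambda_1$, a long delay also requires more arrivals and fewer departures at the other relays than usual, and all queues drain together. For two relays and $\lambda<\lambda_2$, this has become too unlikely. The other queue then empties early and interferes only intermittently afterwards.

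\begin{corollary}\label{cor:iff}
For every $N\geq2$, $0<a<1$ and $0<\lambda<Np$,
\[
\limsup_{t\to\infty}\PP(D>t)^{1/t}=1-p(1-\rho^N)\quad\Longleftrightarrow\quad\lambda\geq\lambda_1 .
\]
The load $\rho_1$ corresponding to $\lambda_1$ satisfies $1-\rho_1\sim(\log N)/N$ as $N\to\infty$, uniformly in $a$.
\end{corollary}

\begin{proof}
If $\lambda<\lambda_1$, then $1<w\leq w_*$, so $\eta<\phi(1)$. The equivalence now follows from Theorem \ref{thm:main}. Put $\rho_1=1-r/N$. Equation \eqref{eq:l1} can be rewritten as
\[
\rho_1^N=\frac{(1-Np)(r-1)}{m(1-Np)+N^2p\rho_1}.
\]
Since $Np\leq1/2$, this gives $(r-1)/(2N)\leq(1-r/N)^N\leq(r-1)/m$. The first inequality yields $r\leq\log N+O(1)$, and the second then yields $r\geq(1-o(1))\log N$.
\end{proof}

\begin{remark}\label{rem:two}
For $N=2$, the number $w_*$ is the positive root of $2(\lambda/\bar\lambda)\rho^2\omega^3+\rho(2+\rho)\omega^2=1$, and
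\[
w_0=\frac{2\bar a}{\bar a-a+\sqrt{(\bar a-a)^2+4a\bar a\rho^2}},\qquad
\phi(w_0)=(\bar\lambda+\lambda w_0)(\bar a+a\rho^2w_0).
\]
Cases (iv) and (v) occur if and only if $a<1/2$. For $a=1/4$ the transitions are at $\rho\approx0.207$ and $\rho\approx0.389$. For $a=1/2$ there is a single transition, at $\rho\approx0.376$. At $a=1/2$ and $\rho=0.1$ we have $\eta\approx0.687$, whereas $\phi(1)=0.7525$.
\end{remark}

\subsection{The change of measure procedure}\label{sec:steps}

All parts of Theorem \ref{thm:main} rest on the following four steps.

\paragraph{Step 1: the tagged packet.} Tag a packet that arrives in slot $0$, and call its relay the tagged relay. Just after the arrival instant of slot $t$, let $K_t$ be the position of the packet in its queue, with $K_t=1$ at the head. Let $B_t$ be the number of later packets that have joined this queue, and let $Y_t$ be the vector of the other $m$ queue lengths. Then $X_t=(K_t,B_t,Y_t)$ is a Markov chain. One step consists of the transmissions of a slot followed by the possible arrival of the next slot, and $D=\min\{t:K_t=0\}$.

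We write $x=(k,b,y)$ for the points of $\mathcal X=\ZZ\times\ZZ_{\geq0}\times\ZZ^m$, and put $\mathcal X_+=\{k\geq1,\ \min y\geq0\}$. If $x\in\mathcal X_+$ and $y$ has $i(x)$ positive coordinates, then
\begin{equation}\label{eq:eig}
\EE_x\big[\zeta^{-K_1}\omega^{B_1+\tot{Y_1}}\big]=\Phi_{i(x)}(\zeta,\omega)\,\zeta^{-k}\omega^{b+\tot y}.
\end{equation}

\paragraph{Step 2: the tilted chain.} Put $H(x)=z^{-k}w^{b+\tot y}$. The \emph{tilted chain}, with law $\tilde\PP$, is obtained by multiplying the probability of each step $x\to x'$ by $H(x')/(\Phi_{i(x)}(z,w)H(x))$. Define
\[
U_t(x)=\eta^{-t}H(x)^{-1}\PP_x(D>t)\quad\text{on }\mathcal X_+,\qquad U_t=0\quad\text{elsewhere}.
\]
By Lemma \ref{lem:thr}(ii), for $x\in\mathcal X_+$,
\begin{equation}\label{eq:tilt}
U_t(x)=\tilde\EE_x\Big[H(X_t)^{-1}\prod_{s<t}\frac{\Phi_{i(X_s)}(z,w)}{\eta};\,D>t\Big]
\leq w^{-b}\,\tilde\EE_x\big[z^{K_t};\,D>t\big].
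\end{equation}
Under $\tilde\PP$ the tagged relay succeeds in each step with probability at least $pz$. The times spent in the positions $k,k-1,\dots,1$ therefore have uniformly bounded second moments, and \eqref{eq:tilt} gives
\begin{equation}\label{eq:Ub}
U_t(x)\leq z^{(k-t)^+},\qquad\sum_tU_t(x)\leq Cw^{-b},\qquad\sum_tt\,U_t(x)\leq Ckw^{-b}.
\end{equation}
It also gives $U_t(x)\leq Ce^{-ct}$ for $k\leq pzt/2$.

\paragraph{Step 3: the initial measure.} The law $\nu$ of $X_0$ is the image of $\pi$ under the routing of the tagged packet, so that $K_0=\min Q+1$ and $B_0=0$. Let $\hat\nu$ be the image of $\hat\pi$ under the same operation. Put $\mathbf d=(1,0,\one)$. Since $H(x+\mathbf d)=\rho^{-N}H(x)$, the measure $\hat\nu H$ is invariant under translation by $\mathbf d$. It thus defines a measure $\beta(\bar x)=\hat\nu(x)H(x)$ on the classes $\bar x=x+\ZZ\mathbf d$. We need two functions of the class,
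\[
W(x)=\tot y+b-mk,\qquad\Delta(x)=\max y-\min\{k+b,y_1,\dots,y_m\}.
\]
Suppose that $x$ arises from $q$, and put $l=\max q-\min q$. Then $b=0$, $W(x)\geq-m$, $\Delta(x)\leq l$ and $H(x)\leq z^{l-1}\rho^{-N\max q}$. Proposition \ref{prop:pi} therefore gives
\begin{equation}\label{eq:beta}
\beta(\Delta\geq l)\leq Cz^l\quad(l\geq0),\qquad
\sum_{x:\,k\geq n}|\nu(x)-\hat\nu(x)|H(x)\leq Ce^{-cn}\quad(n\geq1).
\end{equation}
In particular, $\beta$ is finite. It charges the class of $(1,0,0)$, because $\hat\pi(0)>0$. Combining \eqref{eq:beta} with Step 2, we obtain
\begin{equation}\label{eq:G}
\eta^{-t}\PP(D>t)=G_t+O(e^{-ct}),\qquad G_t:=\sum_x\hat\nu(x)H(x)U_t(x).
\end{equation}
Each class contains one point with a given value of $k$. Hence $G_t\leq C(1+t)$ by \eqref{eq:Ub}, which proves the first claim of the theorem.

\paragraph{Step 4: the free chain.} The \emph{free chain}, with law $\PP^*$, moves on all of $\mathcal X$ as the tilted chain does when all relays are busy. It is driven by independent, identically distributed variables $\xi_1,\xi_2,\dots$. Each of them specifies which relay succeeds (if any), whether a packet arrives, and an order for breaking ties. The tagged relay succeeds with probability $\alpha$, each other relay succeeds with probability $\sigma$, and independently a packet arrives with probability $\tilde\lambda$, where
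\[
\sigma=\frac{p/w}{1-Np+pz+mp/w},\qquad\alpha=zw\sigma<\sigma,\qquad\tilde\lambda=\frac{\lambda w}{\bar\lambda+\lambda w}.
\]
Write $W_t=W(X_t)$, $\Delta_t=\Delta(X_t)$ and $M_t=\max_{s\leq t}W_s$. An arrival raises $W$ by one wherever it is routed. So, under $\PP^*$, the process $W_t$ is a random walk. Its steps are bounded, are at least $-1$, and take each of the values $-1,0,1$ with positive probability. Their mean is
\begin{equation}\label{eq:drift}
\tilde\lambda+m\alpha-m\sigma=w\phi'(w)/\phi(w).
\end{equation}
This is positive for $\lambda>\lambda_1$, zero for $\lambda_2\leq\lambda\leq\lambda_1$, and negative for $\lambda<\lambda_2$. We denote the variance of a step by $\varsigma^2$. Since $W(x)-Nb=\tot y-m(k+b)$, and a success raises $W$ by at most $m$,
\begin{gather}
W_s\leq NB_s+m\Delta_s,\label{eq:F1}\\
B_{s+1}>B_s\quad\text{only if}\quad W_s\geq NB_s-m.\label{eq:F2}
\end{gather}
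Finally, put
\[
g_t(x)=\PP^*_\beta(\bar X_t=\bar x)=\sum_{x_0}\hat\nu(x_0)H(x_0)\PP^*_{x_0}(X_t=x),
\]
and let $r_0=U_0$ and $r_s(x)=U_s(x)-\EE_x^*U_{s-1}(X_1)$ for $s\geq1$. The sums $\sum_xg_{t-s}(x)U_s(x)$ are finite by \eqref{eq:Ub}. Telescoping them gives
\begin{equation}\label{eq:master}
G_t=\sum_{s=0}^t\sum_xg_{t-s}(x)\,r_s(x).
\end{equation}
For $s\geq1$, the function $r_s$ vanishes outside $\partial=\{k\geq1,\ \min y\in\{-1,0\}\}$. Indeed, its two terms are equal if $k\geq1$ and $\min y\geq1$, and both are zero if $k\leq0$ or $\min y\leq-2$.

\subsection{Arrival rates above the lower threshold}

We start with a bound that holds for $\lambda_2<\lambda\leq\lambda_1$. In this range $\phi'(w)=0$, and since $\partial_\zeta\Phi_m>0$, we have $\partial_\omega\Phi_m(z,w)<0$. Also, $\Phi_i(z,w)<\eta$ for $i<m$. Hence for every small $\e>0$ there is a $\delta>0$ such that $ze^\delta<1$ and
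\begin{equation}\label{eq:pert}
\Phi_i(ze^{\delta},we^{\e})\leq e^{-\delta}\eta,\qquad0\leq i\leq m.
\end{equation}
Iterating \eqref{eq:eig} with these arguments, and using $B_s\geq b$, we get $U_s(x)\leq w^{-b}e^{\e\tot y-\delta(k+s)}$. On $\partial$ we have $\tot y\leq m\Delta(x)$, so
\begin{equation}\label{eq:bdry}
U_s(x)+|r_s(x)|\leq Cw^{-b}e^{\e m\Delta(x)-\delta(k+s)},\qquad x\in\partial.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
Here $w=1$ and $H(x)=z^{-k}$. Split $G_t=G_t'+G_t''$, where $G_t'$ is the contribution of the paths with $\min Y_u\geq1$ for all $u\leq t$. Such paths follow the free dynamics. By translation invariance,
\[
G'_t=\sum_{k\geq1}z^k\,\PP^*_\beta(\Lambda_t\geq1-k),\qquad\Lambda_t=\min_{u\leq t}\min Y_u-K_t .
\]
The total mass of $\beta$, multiplied by $\sum_{k\geq1}z^k$, equals $\hat\nu(k\geq1)=C_0$. Limits in probability and in law below refer to $\PP^*_\beta$ divided by its total mass.

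Put $\Delta_t^*=\max_{u\leq t}\Delta_u$. By Lemma \ref{lem:spread}, $\Delta^*_t=O(\log t)$ in probability. By \eqref{eq:F1} and \eqref{eq:F2},
\[
M_u-m\Delta_u^*\leq NB_u\leq M_u+m+N .
\]
Moreover, $m\min Y_u=W_u-B_u+mK_u+O(\Delta_u)$. With $Z_u=W_u-M_u/N$, it follows that
\begin{equation}\label{eq:Lambda}
m\Lambda_t=\min_{u\leq t}\big[Z_u+m(K_u-K_t)\big]+O(1+\Delta^*_t).
\end{equation}

If $\lambda>\lambda_1$, then $Z_u$ grows linearly and $K_u$ decreases linearly. So $\Lambda_t\to\infty$ in probability, and $G_t'\to C_0$. Together with \eqref{eq:G} and the upper bound \eqref{eq:naive}, this proves (i).

Let $\lambda=\lambda_1$. By Donsker's theorem, the process $Z$ on the scale $\varsigma\sqrt t$ has a continuous limit. The term $K_u-K_t$ is non-negative, and it is of order $t$ when $t-u$ is of order $t$. The minimum in \eqref{eq:Lambda} is therefore $Z_t+o(\sqrt t)$ in probability. Hence $m\Lambda_t/(\varsigma\sqrt t)$ and $m(\min Y_t-K_t)/(\varsigma\sqrt t)$ both converge in law to $\mathsf W-\mathsf M/N$, where $\mathsf W$ and $\mathsf M$ are the final value and the maximum of a Brownian motion on $[0,1]$.

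By the reflection principle, the density of $(\mathsf M,\mathsf M-\mathsf W)$ on $(0,\infty)^2$ depends only on the sum of its arguments. So $(\mathsf M-\mathsf W)/(2\mathsf M-\mathsf W)$ is uniform on $(0,1)$, and
\[
\PP(\mathsf W>\mathsf M/N)=\PP\Big(\frac{\mathsf M-\mathsf W}{2\mathsf M-\mathsf W}<\frac{N-1}{2N-1}\Big)=\frac{N-1}{2N-1}.
\]
Thus $G_t'\to C_0(N-1)/(2N-1)$. For $G_t''$, decompose at the first time that $\min Y_u=0$, and apply \eqref{eq:bdry}:
\[
G_t''\leq C\sum_{s=0}^t\sum_{k\geq1}e^{-\delta(k+s)}\,
\EE^*_\beta\big[e^{\e m\Delta_{t-s}};\ \min Y_{t-s}-K_{t-s}=-k\big].
\]
For small $\e$, the expectations are uniformly bounded by Lemma \ref{lem:spread}. For fixed $s$ and $k$ they tend to zero, by the same lemma and the Cauchy--Schwarz inequality, because the limit law has no atoms. Hence $G_t''\to0$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
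Now $w>1$, and $r_0(x)=z^kw^{-b-\tot y}$ on $\mathcal X_+$. By Lemma \ref{lem:local}, the limit $g(x)=\lim t^{3/2}g_t(x)$ exists, and
\[
t^{3/2}g_{t-s}(x)\leq C(1+s)^{3/2}(1+b+|W(x)|)^3e^{-c\Delta(x)} .
\]
Choose $\e$ in \eqref{eq:bdry} with $\e m<c$. Dominated convergence in \eqref{eq:master} gives
\[
t^{3/2}G_t\to A:=\sum_{s\geq0}\sum_xg(x)r_s(x)<\infty .
\]

It remains to show that $A>0$. By Lemma \ref{lem:local}, there is an $x=(k,0,y)$ with $g(x)>0$. Put $x_n=x+n\mathbf d$ with $n$ large. Under the initial measure $\hat\nu H$, the free paths that are at $x_n$ at time $t$ have total mass $g_t(x)$. Those with $\min Y_u\geq1$ throughout contribute their mass, multiplied by $H(x_n)^{-1}$, to $G_t$. Each of the other paths visits a state $x'=(k',0,y')$ with $k'\geq k+n$ and $\min y'=0$.

By \eqref{eq:pert}, the function $J(k,b,y)=e^{-\delta k+\e(b+\tot y)}$ satisfies $\EE^*_{x'}J(X_s)\leq e^{-\delta s}J(x')$. Hence
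\[
\PP^*_{x'}(X_s=x_n)\leq Ce^{-\delta s-\delta(k'-k-n)+\e m\Delta(x')-\e mn}.
\]
Multiply by $g_{t-s}(x')$ and sum over $s$ and $x'$. This shows that the other paths have mass at most $Cn^3e^{-\e mn}t^{-3/2}$. Fix $n$ so large that $Cn^3e^{-\e mn}<g(x)/2$. Then $A\geq g(x)/(2H(x_n))>0$.
\end{proof}

\subsection{Two relays at and below the lower threshold}\label{sec:low}

Let $N=2$ and $\lambda\leq\lambda_2$, so that $w=w_0>1$. By \eqref{eq:drift}, $\sigma-\tilde\lambda\geq\alpha>0$. Let $\tau_n$ be the first time at which $W_t-W_0=-n$. Under $\PP^*$ it is a sum of $n$ independent copies of the finite variable $\tau_1$. For $k,b,y\geq0$ define
\[
F_t(k,b,y)=\sum_{n\geq0}\sum_{s=0}^t\PP^*(\tau_n=t-s)\,U_s(k+n,b,y),\qquad F_{-1}=0 .
\]
Put $\ell_t=1$ if $\lambda<\lambda_2$, and $\ell_t=(1+t)^{-1/2}$ if $\lambda=\lambda_2$. The following lemma is proved in Appendix \ref{app:ren}.

\begin{lemma}\label{lem:ren}
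There are constants $c_2>0$ and $V_b\geq0$, with $V_0>0$, such that for $k,b\geq0$ and $y\in\{0,1\}$,
\[
F_t(k,b,y)\leq C(1+k)w^{-b}\ell_t,\qquad\lim_{t\to\infty}F_t(k,b,y)/\ell_t=c_2V_b .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv) and (v)]
Call a term of \eqref{eq:master} \emph{principal} if $x\in\partial$ and $W(x)\leq-2$. Every other non-zero term has $s=0$, or has $x\in\partial$ and $k\leq b+1$. By \eqref{eq:Ub} and the formula for $r_0$, the sum of $(1+s)(1+b+|W(x)|)^3|r_s(x)|$ over these other terms is finite. If $\lambda<\lambda_2$, they contribute $o(1)$ to $G_t$, because $g_t(x)$ is uniformly bounded and tends to zero. If $\lambda=\lambda_2$, they contribute $O(1/t)$, by Lemma \ref{lem:local}(i). In both cases this is $o(\ell_t)$.

Put $\chi_b(u)=\PP^*_\beta(B_u=b,\,W_u=-2)$. The walk starts at a level at least $-1$ and cannot skip a level downwards. By \eqref{eq:F2}, $B$ does not change in a step that starts from $W\leq-2$. We decompose at the last visit to $-2$ and reverse the order of the subsequent increments. This gives
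\[
g_t(x)=\sum_{u=0}^t\chi_b(u)\,\PP^*(\tau_n=t-u)\qquad\text{if }W(x)=-2-n,\ n\geq0 .
\]
For a state $(k,b,y)$ with $W\leq-2$, let $p^*(y;i,y')$ be the probability that the free chain moves to $(k-i,b,y')$. It does not depend on $k$ or $b$. The principal terms thus add up to $\sum_b\sum_{u\leq t}\chi_b(u)\Gamma_b(t-u)$, where
\[
\Gamma_b(t)=F_t(b+2,b,0)-\sum_{y\in\{-1,0\}}\ \sum_{i,y'\in\{0,1\}}p^*(y;i,y')\,F_{t-1}(b+y+2-i,b,y').
\]
The coefficients $p^*$ in this formula sum to $1-\sigma(1-\tilde\lambda)+(1-\sigma)\tilde\lambda=1-(\sigma-\tilde\lambda)$. By Lemma \ref{lem:ren},
\[
|\Gamma_b(t)|\leq C(1+b)w^{-b}\ell_t,\qquad\Gamma_b(t)/\ell_t\to(\sigma-\tilde\lambda)c_2V_b .
\]
If $\lambda<\lambda_2$, the walk is transient, so $\sum_{b,u}\chi_b(u)<\infty$. If $\lambda=\lambda_2$, then $\chi_b(u)\leq C(1+b)^3(1+u)^{-3/2}$ by Lemma \ref{lem:local}(i), and the terms with $u>t/2$ contribute $O(1/t)$. In both cases dominated convergence gives
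\[
G_t/\ell_t\to A:=(\sigma-\tilde\lambda)c_2\sum_bV_b\sum_u\chi_b(u)<\infty .
\]
Finally, $A>0$, since $V_0>0$ and $\chi_0(1)>0$.
\end{proof}

\section{Comparison of JSRQ with a single relay}\label{sec:comp}

In \cite[Section 6.3]{SDK}, two relays are compared with a single relay that has the same $\lambda$ and $a$. In terms of the mean backlog, two relays are reported to be better for $a<1/2$, and equally good for $a=1/2$.

A single relay with $\lambda<a$ has a geometric queue length with ratio $\lambda\bar a/(\bar\lambda a)$. As in \eqref{eq:naive}, its delay exceeds $t$ with probability $\eta_{\rm s}^t$, where $\eta_{\rm s}=\bar a/\bar\lambda$. For two relays, Theorem \ref{thm:main} shows that the decay rate is always $\eta$.

\begin{proposition}
Let $N=2$.
\begin{enumerate}
\item[(i)] For fixed $\lambda\in(0,1/2)$, the unique minimiser of $\eta$ among the stable values of $a$ is $a=1/2$.
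\item[(ii)] If $a=1/2$, then $\eta>\eta_{\rm s}$ for every $\lambda\in(0,1/2)$.
\item[(iii)] For fixed $a$ and all sufficiently small $\lambda$, we have $\eta<\eta_{\rm s}$ if $a<1/3$, and $\eta>\eta_{\rm s}$ if $a>1/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\eta=(\bar\lambda+\lambda w)(1-p[2-\rho^2w-1/w])$ with $1\leq w<1/\rho$, so the square bracket is positive. Keep $w$ fixed and replace $a\neq1/2$ by $1/2$. This increases $p$ and decreases $\rho$, so the expression strictly decreases. At $a=1/2$ we have $\lambda_2=0$, and hence $\eta=\min_{\omega\geq1}\phi(\omega)$. This proves (i).

For $a=1/2$, the inequality $\rho^2w+1/w>2\rho$ gives $\eta>(1+\rho)/2=\eta_{\rm s}$, which is (ii).

For $a<1/2$ and $\lambda\to0$, Remark \ref{rem:two} gives $w=w_0=\bar a/(1-2a)+O(\lambda^2)$. Hence
\[
\eta=\bar a\Big(1+\frac{a}{1-2a}\lambda\Big)+O(\lambda^2),\qquad\eta_{\rm s}=\bar a(1+\lambda)+O(\lambda^2).
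\]
For $a>1/2$ we have $\eta\geq1-2p>\bar a$, while $\eta_{\rm s}\to\bar a$. Together with (ii), this proves (iii).
\end{proof}

\section{Conclusions and possible extensions}\label{sec:con}

Under JSRQ, the speed-up caused by empty relays never affects the decay rate of the shortest queue. It changes the decay rate of the delay precisely when $\lambda<\lambda_1$. With many relays, this covers all loads except those within about $(\log N)/N$ of one. For two identical relays, Theorem \ref{thm:main} gives the exact asymptotics in the whole stability region.

The case $N\geq3$, $\lambda\leq\lambda_2$ remains open. It includes the lower loads at the throughput-maximising value $a=1/N$. There our upper bound $\phi(w_0)$ on the decay rate becomes sharp as $\lambda\to0$: it tends to $\bar a$, and $\PP(D>t)\geq\pi(0)(\bar a\bar\lambda)^t$. We do not expect it to be exact for $0<\lambda<\lambda_2$, where the answer should involve the spectral radius of a weighted system of $N-1$ relays. Unequal transmission probabilities and multi-packet reception are other natural extensions.

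\appendix

\section{The two thresholds}\label{app:thr}

\begin{proof}[Proof of Lemma \ref{lem:thr}]
(i) The function $\phi$ is a positive combination of powers of $\omega$, with both negative and positive exponents. So $\phi(e^s)$ is strictly convex in $s$ and tends to infinity at both ends. The definition of $\rho$ gives $\phi(1/\rho)=1>\phi(1)$. Hence $w_*<1/\rho$.

(ii) Put $\zeta=\rho^N\omega^m$. The left side of \eqref{eq:w0} decreases in $\omega$, is positive at $\omega=1$, and vanishes when $\zeta=1$. The right side increases from zero. So $w_0$ exists and is unique, and $\zeta<1$ on $[1,w_0]$. On this interval the sequence $h_i=\bar a^i[1-\zeta+i(1-1/\omega)]$ is positive and log-concave. Moreover $h_0\geq h_m$, with equality exactly at $w_0$. The claims follow from $h_i\geq h_0^{1-i/m}h_m^{i/m}$.

(iii) We have
\begin{equation}\label{eq:logder}
\frac{\omega\phi'(\omega)}{\phi(\omega)}=\frac{\lambda\omega}{\bar\lambda+\lambda\omega}-\frac{mp(1/\omega-\zeta)}{1-Np+p\zeta+mp/\omega}.
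\end{equation}
At $\omega=1$ this has the sign of $\lambda/(m+\lambda)-p(1-\rho^N)$. The latter increases strictly from $-p$ to a positive value as $\lambda$ runs through $(0,Np)$.

(iv) Put $\kappa=m\bar a^m/(1-\bar a^m)$, so that \eqref{eq:w0} reads $1-\zeta=\kappa(1-1/\omega)$. The condition $\kappa\leq1$ is equivalent to $a\geq1-N^{-1/m}$. At $\omega=1/\rho$ we have $\zeta=\rho$. So if $\kappa\leq1$, then $w_0\geq1/\rho>w_*$, and we take $\lambda_2=0$.

Let $\kappa>1$ and $u=1-1/w_0$. Then $\rho^N=(1-\kappa u)(1-u)^m$, so $u$ decreases from $1/\kappa$ to $0$ as $\lambda$ increases. Therefore $v=\rho w_0=((1-\kappa u)/(1-u))^{1/N}$ increases from $0$. At $\omega=w_0$, the right side of \eqref{eq:logder} equals
\[
\frac{Npv}{1-Np+Npv}-\frac{mp(\kappa-1)u}{1-a\kappa u}.
\]
This is continuous and strictly increasing in $\lambda$, and negative for small $\lambda$. It is positive at $\lambda_1$, where $w_*=1<w_0$. Its zero is $\lambda_2$.
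\end{proof}

\section{The free chain}

\begin{lemma}\label{lem:spread}
There are a constant $C_1$ and events $E_{t,v}$, $1\leq v\leq t$, determined by $\xi_{t-v+1},\dots,\xi_t$, such that $\PP^*(E_{t,v})\leq Ce^{-cv}$ and, for every initial state,
\[
\Delta_t\leq C_1(1+\Delta_0)+\max\big(\{0\}\cup\{v:E_{t,v}\text{ occurs}\}\big).
\]
In particular, $\sup_t\EE^*_\beta e^{\e\Delta_t}<\infty$ for small $\e>0$.
\end{lemma}

\begin{proof}
Let $I$ be the number of arrivals in steps $t-v+1,\dots,t$. For $t-v\leq s\leq t$, let $S_i(s)$ be the number of successes of relay $i$ in steps $t-v+1,\dots,s$. Let $E_{t,v}$ be the event that, for some untagged relay $j$,
\begin{equation}\label{eq:E}
I-\sum_{i\neq j}\max_s\big(S_i(s)-S_j(s)\big)\leq\tilde\lambda v/2 .
\end{equation}
The sum includes the tagged relay. Since $\alpha<\sigma$, each $S_i-S_j$ has non-positive drift. The maximal form of Hoeffding's inequality gives $\PP^*(E_{t,v})\leq Ce^{-cv}$.

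Now let $j$ be an untagged relay with the longest queue at time $t$. Let $t-v$ be the last step in which it received a packet, with $v=t$ if there is no such step. At time $t-v$ its queue exceeded the shortest of all queues by at most $1+\Delta_0$. Hence $\Delta_t\leq1+\Delta_0+v$.

Suppose that relay $i\neq j$ receives $I_i\geq1$ of the $I$ packets, the last one in step $s$. Just before that arrival its queue is no longer than that of $j$. Thus $I_i\leq2+\Delta_0+S_i(s)-S_j(s)$. The left side of \eqref{eq:E} is therefore at most $m(2+\Delta_0)$. So either $E_{t,v}$ occurs, or $v\leq2m(2+\Delta_0)/\tilde\lambda$. This proves the bound on $\Delta_t$. The last claim follows from it and \eqref{eq:beta}.
\end{proof}

For the rest of this appendix, assume $\lambda_2\leq\lambda\leq\lambda_1$, so that $W$ has mean zero. Put $\mathcal A_t(h,n)=\{M_t\leq h,\,W_t=n\}$, where $h\geq\max\{W_0,n\}$. For an aperiodic walk on $\ZZ$ with mean zero and bounded steps, \cite[Proposition 4.1]{CC} gives
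\begin{equation}\label{eq:CC}
t^{3/2}\,\PP^*_x(\mathcal A_t(h,n))\ \text{ converges to a finite positive limit, for fixed }x,h,n.
\end{equation}
We also need a uniform bound. If $E$ is determined by the last $v$ of $\xi_1,\dots,\xi_t$, then
\begin{equation}\label{eq:unif}
\PP^*_x(E\cap\mathcal A_t(h,n))\leq C\,\PP^*(E)(1+v)^{5/2}\,\frac{(1+h-W(x))(1+h-n)}{(1+t)^{3/2}}.
\end{equation}
For $v=0$, split the path into thirds. A centred walk with bounded steps stays on one side of a barrier at distance $i$ for $t$ steps with probability at most $C(1+i)t^{-1/2}$. Apply this to the first third and to the reversed last third, and apply the local bound $Ct^{-1/2}$ to the middle third. For general $v$, condition on the last $v$ variables. This moves the end point by $O(v)$, and $1+t\leq(1+v)(1+t-v)$.

\begin{lemma}\label{lem:local}
Let $\lambda_2\leq\lambda\leq\lambda_1$.
\begin{enumerate}
\item[(i)] For all $t$ and $x$, we have $g_t(x)\leq C(1+t)^{-3/2}(1+b+|W(x)|)^3e^{-c\Delta(x)}$.
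\item[(ii)] The limit $g(x)=\lim t^{3/2}g_t(x)$ exists for all $x$, and it is positive for some $x$ with $b=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:spread} and \eqref{eq:unif}, for all small $\e>0$,
\begin{equation}\label{eq:expA}
\EE_x^*\big[e^{\e\Delta_t};\mathcal A_t(h,n)\big]\leq Ce^{C_1\e\Delta(x)}\,\frac{(1+h-W(x))(1+h-n)}{(1+t)^{3/2}}.
\end{equation}
On $\{\bar X_t=\bar x,\,M_t=h\}$ there is a time $u\leq t$ with $W_u=h$. At that time $m\Delta_u\geq(h-Nb)^+$, by \eqref{eq:F1}. So, starting from $x_0$, this event has probability at most
\[
e^{-\e\Delta(x)-\e(h-Nb)^+/m}\sum_{u=0}^t\EE^*_{x_0}\Big[e^{\e\Delta_u}\,\EE^*_{X_u}\big[e^{\e\Delta_{t-u}};\mathcal A_{t-u}(h,W(x))\big];\ \mathcal A_u(h,h)\Big].
\]
Apply \eqref{eq:expA} to the inner expectation. Then apply it, with $(C_1+1)\e$ in place of $\e$, to the outer one. For $W(x_0)\geq-m$, summation over $u$ gives
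\begin{multline}\label{eq:maxh}
\PP^*_{x_0}(\bar X_t=\bar x,\,M_t=h)\\
\leq Ce^{C_1(C_1+1)\e\Delta(x_0)}\,e^{-\e\Delta(x)-\e(h-Nb)^+/m}\,\frac{(1+h+m)(1+h-W(x))}{(1+t)^{3/2}} .
\end{multline}
For small $\e$ the first exponential is $\beta$-integrable, by \eqref{eq:beta}. Summing over $h\geq\max\{-m,W(x)\}$ proves (i).

(ii) By \eqref{eq:maxh} and dominated convergence, it suffices to show that $t^{3/2}\PP^*_{x_0}(\bar X_t=\bar x,\,M_t\leq h)$ converges for fixed $x_0$, $x$ and $h$. Constants may now depend on these.

\emph{Removing arrivals at the tagged relay.} Fix $L\geq1$. By \eqref{eq:unif} and the Markov property, the probability that $\mathcal A_t(h,W(x))$ occurs and $W_s\geq-m$ for some $L\leq s\leq t-L$ is at most
\[
C\sum_{s=L}^{t-L}s^{-3/2}(t-s)^{-3/2}\leq CL^{-1/2}t^{-3/2}.
\]
On the rest of $\mathcal A_t(h,W(x))$, by \eqref{eq:F2}, no packet joins the tagged relay in steps $L+1,\dots,t-L$. Up to the above error, we may therefore route every packet in these steps to a shortest untagged queue. This does not change $W$.

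Condition on the first $L$ and the last $L$ driving variables. Then the class at time $L$ is fixed, and only finitely many classes at time $t-L$ lead to $\bar x$. Since $L$ is arbitrary, it suffices to prove the convergence, for arbitrary fixed end points, when the tagged relay receives no packets at all.

In that chain $B$ is constant. The class is determined by $W$ and by the \emph{shape} $Y+\ZZ\one$, which is itself a Markov chain. If $N=2$ there is only one shape, and \eqref{eq:CC} gives the convergence.

\emph{Coalescence of shapes for $N\geq3$.} Call $\tot y$ modulo $m$ the \emph{residue} of a shape. We claim that two shapes with the same residue, driven by the same variables, coalesce at a time with an exponential tail.

Let $f(y)$ be the Euclidean distance from $y$ to $\mathbb R\one$. The departures are symmetric, so the drift of $f^2$ is $2\tilde\lambda(\min y-\tot y/m)+O(1)\leq C-cf(y)$. Hence $e^{\e f(y)}+e^{\e f(y')}$ satisfies the exponential drift inequality for the pair of shapes. Now start from any finite set of pairs, and take a long enough run of steps with an arrival, no success, and one fixed tie-breaking order. Each copy passes through the shape $\ZZ\one$, and from then on it is determined by its residue. The copies then agree, and the drift criterion proves the claim.

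Choose one reference shape for each residue. Start at time $t-v$ from the reference shape for which the residue at time $t$ will be that of $x$, and let $\mathsf S_v$ be the resulting shape at time $t$. It depends only on the last $v$ driving variables. The claim, applied to finitely many pairs, gives $\PP^*(\mathsf S_v\neq\mathsf S_{v+1})\leq Ce^{-cv}$. On $\{W_t=W(x)\}$, the true shape at time $t$ has the residue of $x$, so it equals $\mathsf S_t$ outside an event of probability at most $Ce^{-ct}$.

By \eqref{eq:unif}, replacing the true shape by $\mathsf S_v$ therefore changes the probability in question by at most $Ce^{-cv}t^{-3/2}$. After this replacement, the convergence follows from \eqref{eq:CC} by conditioning on the last $v$ variables. Letting $v\to\infty$ shows that $g(x)$ exists.

\emph{Positivity.} Start from $(1,0,0)$, where $W=-m$. By \eqref{eq:CC}, with probability at least $ct^{-3/2}$ the walk steps down to $-m-1$, does not exceed this level again, and ends there. The first step contains no arrival, so $B_t=0$ by \eqref{eq:F2}. Thus the sum of $g_t$ over the classes with $b=0$ and $W=-m-1$ is at least $ct^{-3/2}$. The number of these classes with $\Delta\leq l$ is polynomial in $l$. By (i) and dominated convergence, $g$ is positive on one of them.
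\end{proof}

\section{The renewal estimate for two relays}\label{app:ren}

\begin{proof}[Proof of Lemma \ref{lem:ren}]
Since $N=2$ and $w=w_0$, we have $\Phi_0(z,w)=\Phi_1(z,w)=\eta$. So \eqref{eq:tilt} becomes
\begin{equation}\label{eq:exact}
U_s(x)=\tilde\EE_x\big[z^{K_s}w^{-B_s-Y_s};\,D>s\big].
\end{equation}

\emph{The reduced chain.} Modify the tilted chain by keeping the tagged relay busy forever and sending all packets to the other relay. Then $Y$ is a birth-and-death chain. As $\sigma>\tilde\lambda$, it is positive recurrent and its equilibrium law has a geometric tail. Let $T_n$ be the time of the $n$-th success of the tagged relay, and put $Y^{(n)}=Y_{T_n}$.

The increments of $T_n$ are stochastically bounded by a geometric variable. The chain $Y^{(n)}$ is irreducible and aperiodic. Its equilibrium law $\varpi$ is that of $Y$ conditioned on a tagged success in the preceding step, so $\varpi(y)\leq Ce^{-cy}$. Writing $\PP'_y$ for the law of the reduced chain, we have
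\begin{equation}\label{eq:erg}
\PP'_y(Y^{(n)}=y')\to\varpi(y'),\qquad\PP'_y(Y^{(n)}=y')\leq\varpi(y')/\varpi(y).
\end{equation}
For arrays $f=(f_s(y))$ that vanish for $s<0$, define
\[
(\mathcal Tf)_s(y)=\EE'_y\,f_{s-T_1}(Y^{(1)}),\qquad
\mathcal Lf=\sum_{y,s}\varpi(y)f_s(y),\qquad\|f\|=\mathcal L|f| .
\]
Then $\mathcal L\mathcal T=\mathcal L$.

\emph{Comparison with the tilted chain.} Fix $b$ and write $U^j_s(y)=U_s(j,b,y)$, so that $U^0=0$. Started from $(j,b,y)$, the tilted and reduced chains can be coupled to agree up to time $T_1$, unless $y+T_1\geq j-1$. Decompose \eqref{eq:exact} at the first tagged success and use \eqref{eq:Ub}. This gives
\[
\|U^j-\mathcal TU^{j-1}\|\leq Cw^{-b}\big(z^j+\PP'_\varpi(Y_0+T_1\geq j-1)\big)\leq Cw^{-b}e^{-cj}.
\]
Hence $V_b=\lim_j\mathcal LU^j\geq0$ exists. For given $k$, put $f^0=U^k$ and $f^j=U^{k+j}-\mathcal TU^{k+j-1}$ for $j\geq1$. Then
\begin{equation}\label{eq:duh}
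U^{k+n}=\sum_{j=0}^n\mathcal T^{n-j}f^j,\qquad\sum_j\|f^j\|\leq Cw^{-b},\qquad\sum_j\mathcal Lf^j=V_b .
\end{equation}
By \eqref{eq:erg} and dominated convergence,
\begin{equation}\label{eq:V}
\lim_{n\to\infty}\sum_sU_s(n,b,y)=V_b\qquad\text{for every }y.
\end{equation}

To see that $V_0>0$, start from $(n,0,0)$. By \eqref{eq:erg}, the exceptional event of the above coupling occurs at position $j$ of the reduced chain with probability at most $Ce^{-cj}$. Choose $L$ with $\sum_{j>L}Ce^{-cj}\leq1/2$. For every $n>L$, with probability at least $1/2$ the tilted chain then visits a state $(L,0,y')$ with $y'\leq L$. By \eqref{eq:exact} and \eqref{eq:V}, $V_0\geq(z/w)^L/2$.

\emph{The case $\lambda<\lambda_2$.} Here $\tau_1$ has finite mean. Take $(\tau_n)$ independent of the reduced chain, and put
\[
\mathcal R_t(y,y')=\sum_{n\geq0}\PP'_y(T_n+\tau_n=t,\ Y^{(n)}=y'),\qquad
c_2=\frac1{\EE'_\varpi T_1+\EE^*\tau_1}.
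\]
The values of $T_n+\tau_n$ at the visits of $Y^{(n)}$ to $y'$ form a delayed renewal process with mean spacing $1/(c_2\varpi(y'))$. It is aperiodic, since $\tau_1$ takes both values $1$ and $2$. By the renewal theorem, $\mathcal R_t(y,y')\to c_2\varpi(y')$.

The product of counting measure on $\ZZ$ and $\varpi$ is invariant for the chain $(T_n+\tau_n,Y^{(n)})$, which never returns to a state. Hence $\mathcal R_t(y,y')\leq\varpi(y')/\varpi(y)$. By \eqref{eq:duh},
\[
F_t(k,b,y)=\sum_{j\geq0}\ \sum_{u,s,y'}\PP^*(\tau_j=u)\,\mathcal R_{t-u-s}(y,y')\,f^j_s(y').
\]
The bound in the lemma follows at once, and the limit follows by dominated convergence.

\emph{The case $\lambda=\lambda_2$.} For a walk with steps at least $-1$, the hitting time theorem \cite{HK} states that
\[
\PP^*(\tau_n=t)=\frac nt\,\PP^*(W_t-W_0=-n),\qquad t\geq1 .
\]
The last probability is at most $Ct^{-1/2}e^{-cn^2/t}$. Indeed, one half of the path must descend by at least $n/2$; apply Hoeffding's inequality to that half and the local bound to the other. It follows that $\sup_t\PP^*(\tau_n=t)\leq C(1+n)^{-2}$.

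Fix $L\geq1$ and split the sum defining $F_t$ into three parts. By \eqref{eq:Ub}, the terms with $n>L\sqrt t$ contribute at most $Cw^{-b}/(L\sqrt t)$. Again by \eqref{eq:Ub}, those with $n\leq L\sqrt t$ and $s>t^{3/4}$ contribute at most $C(1+k)w^{-b}t^{-3/4}\log(2+Lt)$. For the remaining terms the local limit theorem gives, uniformly in $n$ and $s$,
\[
\PP^*(\tau_n=t-s)=\frac{\psi(n/\sqrt t)+o(1)}{t},\qquad
\psi(v)=\frac{v\,e^{-v^2/(2\varsigma^2)}}{\varsigma\sqrt{2\pi}} .
\]
Taking $L=1$ and using \eqref{eq:Ub} proves the bound in the lemma. By \eqref{eq:V} and \eqref{eq:Ub}, the remaining terms add up to $t^{-1/2}\big(V_b\int_0^L\psi+o(1)\big)$. Letting $L\to\infty$ gives the limit, with $c_2=\int_0^\infty\psi=\varsigma/\sqrt{2\pi}$.
\end{proof}

\end{document}
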